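# A Second Dahlquist Barrier for Multi-Step Methods on Convex Proximal Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step proximal point methods are motivated by their order as discretizations of the flow $\dot u\in-\partial F(u)$. The Hessian of a convex function has real nonnegative eigenvalues, so one expects stability on the negative real axis to secure this order. We show that it does not. For every consistent, strongly zero-stable linear multi-step method (explicit or proximal) that is not A-stable, we construct a strongly convex $C^1$ function on $\mathbb R^4$ with an analytic trajectory. On it, with exact starting values, the error is at least proportional to the step size along a sequence of step sizes tending to zero. On convex flows with smooth trajectories, BDF2 has worst-case order two, while BDF3, BDF4 and BDF5 have worst-case order exactly one. If $\nabla F$ is Hölder continuous with exponent $\theta\in[1/3,1)$, each of the above methods of classical order $p$ has worst-case order exactly $\min\{p,\frac{1+\theta}{2(1-\theta)}\}$. We also find the sharp step size and ellipticity thresholds at which the order is lost. Finally, the first-order lower bound persists for proximal formulas of order at least three with arbitrary bounded, varying weights on quasi-uniform meshes, given exponentially small starting errors.

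## 1 Introduction

Let $F$ be a closed proper convex function on $\mathbb R^n$. We study how accurately its proximal flow

$$\dot u(t)\in-\partial F(u(t)),\qquad 0\le t\le 1, \tag{1}$$

is followed by the multi-step proximal point method

$$x_k=\operatorname{prox}_{\beta F}\Big(\sum_{i=1}^{\tau}\xi_i\,x_{k-i}\Big). \tag{2}$$

Huang and Sun [1] take the weights $\xi_i$ from the backward differentiation formulas (BDF), with $\beta$ proportional to a time step $\alpha$. They offer two reasons. First, the truncation error has order $\tau$, so a larger $\tau$ should keep the iterates closer to the flow. Second, the stability region contains the negative real axis, where the spectrum of the linearized flow lies.

Dahlquist's second barrier says that an A-stable linear multi-step method has order at most two [2]. Since A-stability concerns complex eigenvalues, the second reason suggests that convex minimization escapes this barrier. We prove that it does not, even when the trajectory is as smooth as one likes. Moreover, the methods that are not A-stable fall to first order or below.

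### 1.1 Related Work

**Multi-step methods for stiff problems.** A-stable methods retain their order on monotone problems with smooth solutions, independently of the stiffness [3, 4]. Methods that are stable only in a sector retain it under further conditions on the variation of the Jacobian or on the parabolic structure [5, 6, 7, 8]. For general monotone problems, A-stability is necessary because of linear examples with complex spectrum. Those examples are not gradient flows.

**Discretizations of gradient flows.** The proximal point method follows convex flows with first order and needs no smoothness of the trajectory [9, 10]. Matthes and Plazotta [11] prove order $1/2$ for BDF2 in metric spaces, and show that second order can fail when the trajectory has a kink. Our examples have analytic trajectories. High-order methods can dissipate a modified energy [12, 13], which is a different property from accuracy. Contractivity of Runge–Kutta methods on convex gradient systems is studied in [14].

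**Rotating counterexamples.** Goujaud, Taylor and Dieuleveut [15], and Kharitenko and Scherer [16], prescribe a periodic sequence and then fit a convex function to it. We borrow this order of construction. Their sequences must be cyclically monotone by themselves. Ours need not be, because we superimpose them on a moving trajectory whose convexity absorbs the defect.

### 1.2 Contributions

The first three results concern the admissible constant-coefficient methods of Definition 3.1, with exact starting values and smooth trajectories.

- We prove that a method has worst-case order above one on convex flows if and only if it is A-stable and of order two. The worst-case order of BDF3–5 is exactly one (Corollary 5.5).
- For $\theta$-Hölder gradients with $\theta\ge1/3$, we determine the worst-case order of every method. For BDF3–5 we determine it for all $\theta\in(0,1)$.
- We show that the disc and sector conditions of classical stability theory are sharp for autonomous convex gradient flows (Theorem 5.3). For example, on $L$-smooth convex functions the worst-case error of BDF5 is $O(\alpha^5)$ if $\alpha L\le2.71$, and of exact order $\alpha$ if $\alpha L\ge2.72$.
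- We extend the first-order lower bound to (2) with varying weights and steps. The weights are bounded, the mesh is quasi-uniform, each formula has order at least three, and the starting errors are exponentially small (Theorem 6.2).

The lower bounds are the main new results. The upper bounds adapt standard techniques, and we prove them to show that the exponents and thresholds are exact.

Sections 2 and 3 introduce the flows and the methods. Section 4 gives the upper bounds and Section 5 the lower bounds. Section 6 treats varying weights, and Section 7 concludes.

## 2 Function classes and the proximal flow

All vector norms are Euclidean, and $\mathbb C$ is identified with $\mathbb R^2$.

### 2.1 Function classes

**Definition 2.1.** A differentiable convex function $F$ is

- *$L$-smooth* if $\nabla F$ is $L$-Lipschitz;
- *$(\theta,H)$-smooth*, for $0<\theta<1$, if $\|\nabla F(x)-\nabla F(x')\|\le H(\|x-x'\|^\theta+\|x-x'\|)$ for all $x,x'$;
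- *$(A,\kappa)$-elliptic*, for a symmetric matrix $A\succ0$, if $F\in C^2$ and $A\preceq\nabla^2F\preceq\kappa A$ everywhere.

The second class contains least squares with an $\ell_{1+\theta}$ penalty. The third models discretized parabolic equations, since $A$ may be arbitrarily ill-conditioned. Throughout, we write

$$r_\theta=\frac{1+\theta}{2(1-\theta)}.$$

The next lemma treats a Hölder gradient as an inexact Lipschitz gradient, following [17].

**Lemma 2.2.** If $F$ is $(\theta,H)$-smooth and $\Lambda\ge2H$, then

$$\langle\nabla F(x)-\nabla F(x'),x-x'\rangle\ge\frac1\Lambda\|\nabla F(x)-\nabla F(x')\|^2-2H\Big(\frac{2H}{\Lambda}\Big)^{2r_\theta}.$$

*Proof.* Let $s_0=(2H/\Lambda)^{1/(1-\theta)}$, so that $Hs^\theta\le\Lambda s/2$ for $s\ge s_0$. Integrating along a segment gives

$$F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\tfrac\Lambda2\|v\|^2+Hs_0^{1+\theta}.$$

The same bound holds for $\phi=F-\langle\nabla F(x'),\cdot\rangle$, which is minimized at $x'$. Taking $v=-\nabla\phi(x)/\Lambda$ gives $\phi(x')\le\phi(x)-\|\nabla\phi(x)\|^2/(2\Lambda)+Hs_0^{1+\theta}$. Exchange $x$ and $x'$ and add. ∎

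### 2.2 Trajectories

A *trajectory* of $F$ is a $C^1$ curve satisfying (1) at every $t\in[0,1]$. We put $M_j=\max_{1\le i\le j}\max_t\|u^{(i)}(t)\|$. All examples in Section 5 have the same trajectory

$$u_*(t)=(e^{-t},e^{-2t},0,0),\qquad \Gamma=u_*([0,1]).$$

## 3 Multi-step discretization of proximal flow

### 3.1 Admissible methods

Let $\alpha=1/N$ and $t_k=k\alpha$, and let $E$ be the shift $Ex_k=x_{k+1}$. Given real polynomials $\rho(\zeta)=\sum_{i=0}^\tau\rho_i\zeta^i$ and $\sigma(\zeta)=\sum_{i=0}^\tau\sigma_i\zeta^i$, consider

$$\rho(E)x_k+\alpha\,\sigma(E)g_k=0,\qquad g_k\in\partial F(x_k). \tag{3}$$

**Definition 3.1.** The method (3) is *admissible of order $p$* if

1. $\rho_\tau=1$ and $\sigma_\tau\ge0$;
2. its classical order is exactly $p\ge1$, so in particular $\rho(1)=0$ and $\rho'(1)=\sigma(1)$;
3. it is strongly zero-stable, meaning that all roots of $\rho(\zeta)/(\zeta-1)$ lie in the open unit disc.

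If $\sigma_\tau>0$, each step is one evaluation of $\operatorname{prox}_{\alpha\sigma_\tau F}$. If $\sigma_\tau=0$, the method is explicit and we apply it only to differentiable $F$. In both cases the iterates are unique. The scheme (2) is the case $\sigma(\zeta)=\sigma_\tau\zeta^\tau$. BDF1–6 and the Adams methods are admissible.

In Sections 3–5 the method is admissible and the starting values are exact: $x_k=u(t_k)$ and $g_k=-\dot u(t_k)$ for $k<\tau$. We write

$$e_k=x_k-u(t_k),\qquad d_k=g_k+\dot u(t_k),\qquad \mathcal E_N=\max_{k\le N}\|e_k\|.$$

We also use the norm $\|e\|_N=(\alpha\sum_{k=1}^N\|e_k\|^2)^{1/2}$, which satisfies $\|e\|_N\le\mathcal E_N$.

### 3.2 Truncation error and stability

The function $G=\sigma/\rho$ has residue $1$ at $\zeta=1$ and no other pole in $|\zeta|\ge1$. Hence

$$G(\zeta)=\frac12\,\frac{\zeta+1}{\zeta-1}+\mathcal K(\zeta),\qquad \mathcal K(\zeta)=\sum_{j\ge0}\mathcal K_j\zeta^{-j},\qquad\sum_j|\mathcal K_j|<\infty. \tag{4}$$

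We write $G*d$ for convolution with the coefficients of $G$ in powers of $\zeta^{-1}$.

Let $u\in C^{p+1}$. The defects $T_k=\rho(E)u(t_k)-\alpha\sigma(E)\dot u(t_k)$ satisfy $\|T_k\|\le CM_{p+1}\alpha^{p+1}$. Let $\bar e$ solve $\rho(E)\bar e=-T$ with zero starting values, and extend all sequences by zero to negative indices. Then

$$e=\bar e-\alpha\,G*d,\qquad V:=\sum_{k\le N}\|\bar e_k-\bar e_{k-1}\|\le CM_{p+1}\alpha^p. \tag{5}$$

The bound on $V$ holds because $(\zeta-1)/\rho(\zeta)$ has summable coefficients.

Two constants of the method govern our results. Define $\ell_*\in(0,\infty]$ by

$$\frac1{\ell_*}=\max\Big\{0,\ \sup_{|\zeta|=1,\ \zeta\ne1}-\operatorname{Re}G(\zeta)\Big\}.$$

The first term in (4) is imaginary on the unit circle and has positive real part outside it. By the maximum principle,

$$\operatorname{Re}G\ge\operatorname{Re}\mathcal K\ge-1/\ell_*\qquad\text{for }|\zeta|\ge1,\ \zeta\ne1. \tag{6}$$

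A-stability means $\operatorname{Re}G\ge0$ on $|\zeta|>1$, so it is equivalent to $\ell_*=\infty$.

Next, let $\vartheta\in[0,\pi/2]$ be the largest angle for which $G$ omits the sector $S_\vartheta=\{z\ne0:|\arg(-z)|<\vartheta\}$ on $|\zeta|>1$. This is the usual angle of A($\vartheta$)-stability. Put

$$\kappa_*=\frac{1+\sin\vartheta}{1-\sin\vartheta}.$$

| | $\ell_*$ | $\vartheta$ | $\kappa_*$ |
|---|---|---|---|
| BDF1, BDF2 | $\infty$ | $90^\circ$ | $\infty$ |
| BDF3 | 14.099 | $86.03^\circ$ | 833.5 |
| BDF4 | 5.454 | $73.35^\circ$ | 46.7 |
| BDF5 | 2.716 | $51.84^\circ$ | 8.36 |
| BDF6 | 1.120 | $17.84^\circ$ | 1.88 |

*Table 1: Rounded stability constants of the BDF methods. The angles and the stability radii $\ell_*/2$ are computed in [18].*

Let $\mathbb D(a,b)\subset\mathbb C$ be the open disc with diameter $[a,b]$. We call a pair $0<a<b$ *resonant* if $-\rho(\zeta)/\sigma(\zeta)\in\mathbb D(a,b)$ for some $|\zeta|=1$ with $\sigma(\zeta)\ne0$.

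**Lemma 3.2.** If $\ell>\ell_*$, some pair $(a,\ell)$ is resonant. If $\kappa>\kappa_*$, some pair $(a,\kappa a)$ is resonant.

*Proof.* The condition $-\operatorname{Re}G(\zeta)>1/\ell$ says that $-1/G(\zeta)\in\mathbb D(0,\ell)$. This point also lies in $\mathbb D(a,\ell)$ for small $a>0$.

For the second claim, let $\vartheta'=\arcsin\frac{\kappa-1}{\kappa+1}>\vartheta$. The open set $\Omega=G(\{|\zeta|>1\}\cup\{\infty\})$ meets $S_{\vartheta'}$, and by (6) it does not contain $S_{\vartheta'}$. The connected set $S_{\vartheta'}$ therefore contains a boundary point of $\Omega$. Such a point has the form $G(\zeta)$ with $|\zeta|=1$. Finally, the discs $\mathbb D(a,\kappa a)$, $a>0$, cover the sector $|\arg z|<\vartheta'$, which contains $-1/G(\zeta)$. ∎

## 4 Convergence over convex functions

Table 2 summarizes this section and the next, for methods that are not A-stable.

| Class | Condition | Upper bound | Lower bound | Theorems |
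|---|---|---|---|---|
| $L$-smooth | $\alpha L\le\ell_*$ | $\alpha^p$ | $\alpha^p$ | 4.1 |
| $L$-smooth | $\alpha L\ge\ell>\ell_*$ | $\alpha$ (BDF3–5) | $\alpha$ | 4.3, 5.3 |
| $(A,\kappa)$-elliptic | $\kappa<\kappa_*$ | $\alpha^p$ (energy norm) | $\alpha^p$ | 4.2 |
| $(A,\kappa)$-elliptic | $\kappa>\kappa_*$ | $\alpha$ (BDF3–5) | $\alpha$ | 4.3, 5.3 |
| $(\theta,H)$-smooth | $\theta\ge1/3$ | $\alpha^{\min\{p,r_\theta\}}$ | $\alpha^{\min\{p,r_\theta\}}$ | 4.1, 5.4 |
| $(\theta,H)$-smooth | $\theta<1/3$ | $\alpha$ (BDF3–5) | $\alpha$ | 4.3, 5.4 |

*Table 2: Worst-case errors for smooth trajectories, up to constants independent of $L$, $A$ and the dimension. The lower bounds $\alpha^p$ hold already for a fixed quadratic; see (9).*

### 4.1 General methods

The following proof is a frequency-domain form of Dahlquist's G-stability argument [3]. Parts (a) and (b) are classical in substance [3, 4].

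**Theorem 4.1.** Let $u\in C^{p+1}$ be a trajectory of $F$. The following bounds hold with $C$ depending only on the method.

(a) If the method is A-stable, then $\mathcal E_N\le CM_{p+1}\alpha^p$.

(b) If $F$ is $L$-smooth and $\alpha L\le\ell_*$, then $\mathcal E_N\le CM_{p+1}\alpha^p$.

(c) If $F$ is $(\theta,H)$-smooth and $2H\alpha\le\ell_*<\infty$, then

$$\mathcal E_N\le CM_{p+1}\alpha^p+C\sqrt H\,(2H\alpha/\ell_*)^{r_\theta}.$$

*Proof.* In each case,

$$\langle d_k,e_k\rangle\ge\frac{\alpha}{\ell_*}\|d_k\|^2-\varepsilon. \tag{7}$$

In (a) this is monotonicity and in (b) it is cocoercivity, both with $\varepsilon=0$. In (c) it is Lemma 2.2, with $\varepsilon=2H(2H\alpha/\ell_*)^{2r_\theta}$.

Put $D_k=\alpha d_k$, $Z_k=\sum_{j\le k}D_j$ and $Z=\max_k\|Z_k\|$. By (4) and (5),

$$e_k=\bar e_k-\tfrac12(Z_k+Z_{k-1})-(\mathcal K*D)_k. \tag{8}$$

Take the inner product with $D_k=Z_k-Z_{k-1}$ and sum over $k\le j$:

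$$\tfrac12\|Z_j\|^2=\sum_{k\le j}\langle D_k,\bar e_k\rangle-\sum_{k\le j}\langle D_k,e_k\rangle-\sum_{k\le j}\langle D_k,(\mathcal K*D)_k\rangle.$$

By summation by parts, the first sum is at most $2VZ$. By (7), the second is at least $\ell_*^{-1}\sum_{k\le j}\|D_k\|^2-\varepsilon$. By (6) and Parseval's identity for $D$ truncated at $j$, the third is at least $-\ell_*^{-1}\sum_{k\le j}\|D_k\|^2$.

Hence $Z^2\le4VZ+2\varepsilon$, and so $Z\le4V+\sqrt{2\varepsilon}$. Now (8) gives $\|e_k\|\le V+(1+2\sum_j|\mathcal K_j|)Z$. ∎

For elliptic functions we use a perturbation argument of the kind found in [6, 7].

**Theorem 4.2.** Let $F$ be $(A,\kappa)$-elliptic with $\kappa<\kappa_*$, and let $u\in C^{p+1}$ be a trajectory. Then

$$\|A^{1/2}e\|_N\le C\alpha^p\max_t\|A^{1/2}u^{(p+1)}(t)\|,$$

where $C$ depends only on the method and on $\kappa$.

*Proof.* Put $y=A^{1/2}e$, $m=(\kappa+1)/2$ and $R=(\kappa-1)/2$. Averaging the Hessian between $u(t_k)$ and $x_k$ gives $A^{-1/2}d_k=my_k+v_k$ with $\|v_k\|\le R\|y_k\|$. By (5),

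$$y=(I+m\alpha AG)^{-1}*\big(A^{1/2}\bar e-\alpha AG*v\big).$$

Every $z\notin S_\vartheta$ satisfies $|1+z|\ge\sin\vartheta\,\max\{1,|z|\}$. Diagonalizing $A$, we see that $(I+m\alpha AG)^{-1}$ and $m\alpha AG(I+m\alpha AG)^{-1}$ are holomorphic on $|\zeta|>1$ with norm at most $1/\sin\vartheta$. They therefore act causally on $\ell^2$ with the same bound, and

$$\sin\vartheta\,\|y\|_N\le\|A^{1/2}\bar e\|_N+\frac Rm\|y\|_N.$$

The condition $\kappa<\kappa_*$ means $R/m<\sin\vartheta$. It remains to bound $A^{1/2}\bar e$ by applying the truncation estimate to $A^{1/2}u$. ∎

### 4.2 BDF methods of orders three to five

Let $\Delta v_k=v_k-v_{k-1}$ and $\mathsf D=\sum_{j=1}^\tau\Delta^j/j$, so that BDF$\tau$ reads $\mathsf Dx_k+\alpha g_k=0$. We use the following result of Nevanlinna and Odeh [5], combined with Dahlquist's theorem [3]; see also [8]. For $\tau\le5$ there are $\nu\in[0,1)$ and a positive definite matrix $(W_{ij})_{i,j=0}^{\tau-1}$ such that every vector sequence satisfies

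$$\langle\mathsf Dv_k,v_k-\nu v_{k-1}\rangle\ge\mathcal W_k-\mathcal W_{k-1},\qquad \mathcal W_k=\sum_{i,j}W_{ij}\langle v_{k-i},v_{k-j}\rangle.$$

**Theorem 4.3.** For BDF3–5, every closed proper convex $F$ and every $C^2$ trajectory, $\mathcal E_N\le CM_2\alpha$ with an absolute constant $C$.

*Proof.* Write $M=M_2$, $u_k=u(t_k)$ and $\dot u_k=\dot u(t_k)$. For $k\ge\tau$ we have $\mathsf De_k+\alpha d_k=O(M\alpha^2)$. Take the inner product with $e_k-\nu e_{k-1}=(1-\nu)e_k+\nu\Delta e_k$, use $\langle d_k,e_k\rangle\ge0$, and sum:

$$c\|e_j\|^2\le CM\alpha\,\mathcal E_N-\nu\alpha\sum_{k=\tau}^j\langle d_k,\Delta e_k\rangle.$$

We split

$$\langle d_k,\Delta e_k\rangle=\langle g_k,\Delta x_k\rangle+\langle\dot u_k,\Delta u_k\rangle+\langle\dot u_k,\Delta e_k\rangle-\langle d_k,\Delta u_k\rangle.$$

By convexity, the first term is at least $F(x_k)-F(x_{k-1})$. Since $-\dot u_{k-1}\in\partial F(u_{k-1})$, the second is at least $F(u_{k-1})-F(u_k)-M^2\alpha^2$. Together they sum to at least

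$$F(x_j)-F(u_j)-M^2\alpha\ge-M\mathcal E_N-M^2\alpha.$$

The sequences $\dot u_k$ and $\Delta u_k/\alpha$ are bounded by $M$ and have total variation at most $M$. Summation by parts bounds the sum of the third terms by $CM\mathcal E_N$ in absolute value.

In the fourth term, substitute $-\alpha d_k=\mathsf De_k+O(M\alpha^2)$. Since $\mathsf D$ contains a factor $\Delta$, summation by parts bounds the sum of these terms by $C(M\mathcal E_N+M^2\alpha)$.

Altogether $\mathcal E_N^2\le C(M\alpha\,\mathcal E_N+M^2\alpha^2)$, which gives the claim. ∎

## 5 Order reduction

We split the variable as $x=(y,w)$. The trajectory stays in the plane $w=0$, and the iterates spiral around it with radius up to $\alpha^{r+1/2}$, where $r\ge1$. We prescribe the gradient at each iterate by adding a small bump to a quadratic. A bump has width of order $\alpha^r$ in $y$ and can exert a force of order $\alpha^r$ in that direction. Consecutive iterates are a distance of order $\alpha$ apart, so the bumps do not overlap and convexity is preserved. Over $1/\alpha$ steps, the force produces an error of order $\alpha^r$.

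### 5.1 Prescribing one gradient

Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to $1$ near $0$. In the next lemma, $y$ and $w$ have any fixed dimensions.

**Lemma 5.1.** Given $0\le R'<R$ and $\delta>0$, there are $\varepsilon_0>0$ and $K>1$ with the following property. Suppose that $0<\alpha\le1$, $w_0\ne0$, and

$$\|f\|\le\varepsilon_0\|w_0\|/\sqrt\alpha,\qquad\|v\|\le R'\|w_0\|/\alpha.$$

Then for each $y_0$ there is a function $\psi\in C_c^\infty$, supported in

$$\big\{\|y-y_0\|\le K\|w_0\|/\sqrt\alpha,\quad\|w_0\|/K\le\|w\|\le K\|w_0\|\big\},$$

such that

$$\nabla\psi(y_0,w_0)=(f,v),\qquad\|\nabla\psi\|\le\frac{K\|w_0\|}{\alpha},\qquad\pm\nabla^2\psi\preceq\operatorname{diag}\Big(\delta I,\frac R\alpha I\Big).$$

*Proof.* The substitution

$$\psi(y,w)=\frac{\|w_0\|^2}{\alpha}\,\tilde\psi\Big(\frac{\sqrt\alpha\,(y-y_0)}{\|w_0\|},\frac w{\|w_0\|}\Big)$$

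reduces the claim to the case $\alpha=\|w_0\|=1$, $y_0=0$. A multiple of a reflection, or of the identity, gives a symmetric matrix $S$ with $Sw_0=v$ and $\|S\|=\|v\|\le R'$. Set

$$\psi=\tfrac12\langle Sw,w\rangle\,\chi(\eta_1\log\|w\|)\,\chi(\eta_2\|y\|)+\langle f,y\rangle\,\chi(\|y\|)\,\chi(\log\|w\|).$$

Its gradient at $(0,w_0)$ is $(f,v)$.

For $\eta_1\le1$, the first and second derivatives of $\chi(\eta_1\log\|w\|)$ are $O(\eta_1/\|w\|)$ and $O(\eta_1/\|w\|^2)$. Thus $\nabla^2\psi$ differs from $\operatorname{diag}\big(0,\chi(\eta_1\log\|w\|)\chi(\eta_2\|y\|)S\big)$ by a matrix of norm at most $C\eta_1+C(\eta_1)\eta_2+C\varepsilon_0$. Choose $\eta_1$, then $\eta_2$, then $\varepsilon_0$, so that this is at most $\min\{\delta,R-R'\}$. The bounds on the support and on the gradient then hold for large $K$. ∎

### 5.2 Prescribing all the iterates

From now on in this section, $y\in\mathbb R^2$, $w\in\mathbb C$, $B=\operatorname{diag}(1,2)$ and $Q(y)=\frac12\langle By,y\rangle$.

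Let $\bar y_k$ be the iterates of the method for $Q$, started exactly on $(e^{-t},e^{-2t})$. The classical expansion of the global error [19, Section III.9] gives a constant $c_0\ne0$ such that, uniformly in $k\le N$,

$$\bar y_k=(e^{-t_k},e^{-2t_k})+c_0\alpha^pt_k\,(e^{-t_k},2^{p+1}e^{-2t_k})+O(\alpha^{p+1}). \tag{9}$$

Indeed, take $c_0$ to be the error constant of the method, with the appropriate sign. The explicit terms then have defect $O(\alpha^{p+2})$ and starting errors $O(\alpha^{p+1})$, and zero-stability gives (9).

It follows that $\bar y_{k,2}-\bar y_{k,1}^2=c_0(2^{p+1}-2)\alpha^pt_ke^{-2t_k}+O(\alpha^{p+1})$. Since $y_2=y_1^2$ on $\Gamma$, for large $N$ we have

$$\operatorname{dist}\big((\bar y_k,0),\Gamma\big)\ge c\,\alpha^p\qquad\text{whenever }t_k\ge1/8. \tag{10}$$

This gap will let us start the spiral without any error in the starting values.

**Proposition 5.2.** Let $(a,b)$ be resonant, $m=(a+b)/2$, $R=(b-a)/2$, $0<\delta\le1/2$ and $1\le r\le p$. There are $c,C>0$ such that for every large $N$ there is a function $\Psi_N\in C_c^\infty(\mathbb R^4\setminus\Gamma)$ with the following properties.

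(a) $\pm\nabla^2\Psi_N\preceq\operatorname{diag}(\delta I,\frac R\alpha I)$ and $\|\nabla\Psi_N\|\le C\alpha^{r-1/2}$.

(b) The function $F^N=Q(y)+\frac m{2\alpha}|w|^2+\Psi_N$ is convex and has the trajectory $u_*$. The $y$-component $e^y$ of the error of the method satisfies $\|e^y\|_N\ge c\,\alpha^r$.

(c) The iterates and the support of $\Psi_N$ lie within distance $C\alpha$ of $\Gamma$, and in the set $\{|w|<C\alpha^{r+1/2}\}$.

*Proof.* We define points $x_k=(y_k,w_k)$ and vectors $g_k=(q_k,s_k)$ that satisfy the recurrence in (3). We then arrange that $\nabla F^N(x_k)=g_k$. The small constants $\eta,\gamma,\gamma'$ are chosen in this order, independently of $N$.

*Step 1: the spiral.* Choose $|\zeta|=1$ and $R'$ with $|-\rho(\zeta)/\sigma(\zeta)-m|<R'<R$. Let $\varepsilon_0$ and $K$ be given by Lemma 5.1. Put $k_0=\lfloor N/4\rfloor$ and $v_k=0$ for $k<k_0$. For $k\ge k_0$, put

$$v_k=A_k\zeta^k,\qquad A_k=\min\big\{\gamma\alpha^{r+1/2},\ \alpha^{p+3}(1+\eta)^{k-k_0}\big\}.$$

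Define $w_k=\sigma(E)v_k$ and $s_k=-\alpha^{-1}\rho(E)v_k$. Then $\rho(E)w+\alpha\sigma(E)s=0$.

For $k\ge k_0$ we have $1\le A_{k+1}/A_k\le1+\eta$, so

$$w_k=A_k\zeta^k\big(\sigma(\zeta)+O(\eta)\big),\qquad\alpha s_k=-A_k\zeta^k\big(\rho(\zeta)+O(\eta)\big).$$

For small $\eta$, this gives

$$|w_k|\asymp A_k,\qquad\Big|s_k-\frac m\alpha w_k\Big|\le\frac{R'}\alpha|w_k|\qquad(k\ge k_0). \tag{11}$$

For $k<k_0-\tau$, both $w_k$ and $s_k$ vanish. For the $\tau$ remaining indices, $|w_k|+\alpha|s_k|=O(\alpha^{p+3})$. The amplitude $A_k$ reaches its cap $\gamma\alpha^{r+1/2}$ within $O(\log N)$ steps after $k_0$.

*Step 2: the drift.* Let $\tilde v_k=\pm\gamma'\alpha^r(t_k-\frac12)_+\,(1,0)$, with one sign for all $k$. Define

$$y_k=\bar y_k+\sigma(E)\tilde v_k,\qquad q_k=B\bar y_k-\alpha^{-1}\rho(E)\tilde v_k.$$

Then $\rho(E)y+\alpha\sigma(E)q=0$.

Since $\rho(1)=0$, the force $f_k=q_k-By_k$ is $O(\gamma'\alpha^r)$. It vanishes unless $t_{k+\tau}>1/2$, and by then $A_k$ has reached its cap. For $\gamma'$ small relative to $\gamma$, we therefore have

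$$\|f_k\|\le\varepsilon_0|w_k|/\sqrt\alpha\qquad\text{for all }k. \tag{12}$$

By the triangle inequality, one of the two signs gives $\|e^y\|_N\ge\|\sigma(E)\tilde v\|_N$. We fix that sign. Since $\sigma(1)\ne0$, the right-hand side is at least $c\alpha^r$.

By (9), $y_{k+1,1}-y_{k,1}=-\alpha e^{-t_k}+O(\alpha^2)$. Hence, for large $N$,

$$\|y_j-y_k\|\ge\alpha/3\qquad(0\le j<k\le N). \tag{13}$$

*Step 3: the bumps.* For $k_0\le k\le N$, conditions (11) and (12) allow us to apply Lemma 5.1. It gives $\psi_k$ with $\nabla\psi_k(x_k)=(f_k,s_k-mw_k/\alpha)$. The support of $\psi_k$ misses the plane $w=0$. Since $r\ge1$, this support lies in $\{\|y-y_k\|\le\alpha/10\}$ when $\gamma$ is small.

For $k_0-\tau\le k<k_0$, put

$$\psi_k(x)=\big\langle(0,s_k-mw_k/\alpha),\,x-x_k\big\rangle\;\chi\big(\|x-x_k\|/\alpha^{p+1}\big).$$

This function has gradient $O(\alpha^{p+2})$ and Hessian $O(\alpha)$. By (10), its support misses $\Gamma$.

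Let $\Psi_N=\sum_{k=k_0-\tau}^N\psi_k$. By (13), the supports are disjoint, and the support of $\psi_k$ contains no $x_j$ with $j\ne k$. This gives (a) and the bounds in (c), and it shows that $\nabla F^N(x_k)=g_k$ for all $k\le N$. From (a),

$$\operatorname{diag}\Big(B-\delta I,\frac a\alpha I\Big)\preceq\nabla^2F^N\preceq\operatorname{diag}\Big(B+\delta I,\frac b\alpha I\Big). \tag{14}$$

So $F^N$ is convex. It has the trajectory $u_*$ because $\Psi_N$ vanishes near $\Gamma$. The points $x_k$ satisfy (3) with exact starting values, so by uniqueness they are the iterates of the method. ∎

### 5.3 Sharp thresholds

**Theorem 5.3.** Consider an admissible method that is not A-stable.

(a) Let $\ell>\ell_*$. There is $c>0$ such that for every large $N$, some $C^\infty$, $\frac12$-strongly convex, $(\ell/\alpha)$-smooth function on $\mathbb R^4$ has the trajectory $u_*$ and error $\mathcal E_N\ge c\alpha$.

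(b) Let $\kappa>\kappa_*$. There is $c>0$ such that for every large $N$, some $C^\infty$, $(A,\kappa)$-elliptic function on $\mathbb R^4$ has the trajectory $u_*$ and errors $\mathcal E_N\ge c\alpha$ and $\|A^{1/2}e\|_N\ge c\alpha$. The matrix $A$ depends on $N$, but the curve $A^{1/2}u_*$ does not.

*Proof.* Combine Lemma 3.2, Proposition 5.2 with $r=1$, and (14). For (a), take $b=\ell$ and $\delta=1/2$. For (b), take $b=\kappa a$, $\delta=\min\{\frac12,\frac{\kappa-1}{\kappa+1}\}$ and $A=\operatorname{diag}(B-\delta I,\frac a\alpha I)$. ∎

These functions are exactly quadratic in a neighborhood of the trajectory. The linearized flow is therefore constant and symmetric, and BDF3–6 are stable on it for every step size. No analysis of that linearization can detect the loss of order.

### 5.4 A single function

The functions in Theorem 5.3 depend on $N$. This is unavoidable, since a fixed smooth function is covered by the classical convergence theory. With a Hölder gradient, one function serves infinitely many step sizes.

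**Theorem 5.4.** Consider an admissible method of order $p$ that is not A-stable. Let $0<\theta<1$ and $r=\min\{p,\max\{1,r_\theta\}\}$. There are $H,c>0$ and a $\frac12$-strongly convex, $(\theta,H)$-smooth function $F$ on $\mathbb R^4$ with trajectory $u_*$ such that

$$\mathcal E_N\ge c\,\alpha^r\qquad\text{for infinitely many }N.$$

*Proof.* If $r_\theta>p$, take $F=Q(y)+\frac12|w|^2$ and use (9). Otherwise $r\ge r_\theta$, which means $r-\frac12\ge\frac\theta{1-\theta}$. Apply Proposition 5.2 to any resonant pair, with $\delta=1/2$.

We choose large integers $N_1<N_2<\cdots$ inductively, with $N_{j+1}\ge2N_j$. Put $\alpha_j=1/N_j$, $m_j=mN_j$ and $m_0=1$. Put $\varrho_j=C\alpha_j^{r+1/2}$, with $C$ from part (c) of the proposition. Let $h_j(w)$ be the Huber function, equal to $\frac12|w|^2$ for $|w|\le\varrho_j$ and to $\varrho_j|w|-\frac12\varrho_j^2$ otherwise. Define

$$\Phi_j=(m_j-m_{j-1})h_j(w)+\Psi_{N_j},\qquad F_J=Q(y)+\tfrac12|w|^2+\sum_{j\le J}\Phi_j.$$

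Take each $N_J$ so large that the closed $C\alpha_J$-neighborhood of $\Gamma$ misses the supports of all earlier $\Psi_{N_j}$. These supports are then pairwise disjoint, and $F_J=F^{N_J}$ near the iterates of level $J$.

*Convexity.* On the support of $\Psi_{N_j}$, the term $\frac12|w|^2$ and the first $j$ Huber terms sum to $\frac{m_j}2|w|^2$, and the later Huber terms are convex. So (14) gives $\nabla^2F_J\succeq\frac12I$ almost everywhere on this support. Outside all the supports, $\nabla^2F_J\succeq I$ almost everywhere. Since $\nabla F_J$ is Lipschitz, $F_J$ is $\frac12$-strongly convex. By uniqueness, its iterates with step $\alpha_J$ are those of $F^{N_J}$.

*Smoothness.* The gradient $\nabla\Phi_j$ is $O(1/\alpha_j)$-Lipschitz and has size $O(\alpha_j^{r-1/2})$. Both $\Phi_j$ and $\nabla\Phi_j$ vanish on $\Gamma$. Hence $F_J$ converges to a $\frac12$-strongly convex $C^1$ function $F$ with trajectory $u_*$. For $s=\|x-x'\|$,

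$$\sum_j\|\nabla\Phi_j(x)-\nabla\Phi_j(x')\|\le C'\sum_j\min\big\{s/\alpha_j,\ \alpha_j^{\theta/(1-\theta)}\big\}\le C''s^\theta.$$

The last inequality follows by splitting at $\alpha_j=s^{1-\theta}$ and summing two geometric series. So $F$ is $(\theta,H)$-smooth for some $H$.

*The error.* We have $\sup\|\nabla F-\nabla F_J\|=O(\alpha_{J+1}^{1/2})$, uniformly in the later choices. With step $\alpha_J$, the iterates for $F$ therefore satisfy the recurrence for $F_J$ up to defects of this size. That recurrence has finitely many steps, and each step is Lipschitz in its data. Taking $N_{J+1}$ large enough preserves half of the lower bound in Proposition 5.2(b). ∎

Define the *worst-case order* of a method on a class of functions as the supremum of those $r$ for which $\mathcal E_N=O(\alpha^r)$ for every $F$ in the class and every $C^\infty$ trajectory. The implied constant may depend on $F$ and on the trajectory.

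**Corollary 5.5 (second barrier).** Consider an admissible method of order $p$.

(a) On differentiable convex functions, its worst-case order is two if it is A-stable with $p=2$, and at most one otherwise. For BDF3–5 it is exactly one.

(b) If the method is not A-stable and $1/3\le\theta<1$, its worst-case order on the functions that are $(\theta,H)$-smooth for some $H$ is

$$\min\Big\{p,\ \frac{1+\theta}{2(1-\theta)}\Big\}.$$

For BDF3–5 and $0<\theta<1/3$, it is one.

*Proof.* A-stable methods have $p\le2$ [2], and by (9) the worst-case order never exceeds $p$. Also, $r_\theta\ge1$ exactly when $\theta\ge1/3$. Now combine Theorems 4.1, 4.3 and 5.4. ∎

In particular, BDF3–5 have higher worst-case order than BDF2 exactly when $\theta>3/5$. They reach their classical orders exactly when $\theta$ is at least $5/7$, $7/9$ and $9/11$, respectively.

## 6 Varying weights and step sizes

One might try to avoid the resonance by changing the weights or the step size from one iteration to the next. Fix $\tau$ and $\Lambda\ge1$, and consider

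$$x_k=\operatorname{prox}_{\beta_kF}\Big(\sum_{i=1}^\tau\xi_{k,i}x_{k-i}\Big),\qquad\tau\le k\le N, \tag{15}$$

on a mesh $0=t_0<\dots<t_N=1$. The mesh and the coefficients are chosen in advance and satisfy

$$\alpha\le t_k-t_{k-1}\le\Lambda\alpha,\qquad\beta_k\ge\alpha/\Lambda,\qquad\sum_i|\xi_{k,i}|\le\Lambda. \tag{16}$$

Write $\mathsf D_kx=\beta_k^{-1}(x_k-\sum_i\xi_{k,i}x_{k-i})$. The $k$th formula has *order at least three* if $\mathsf D_k$, applied to the values of any cubic polynomial on the mesh, returns its derivative at $t_k$.

A planar rotation is tied to one formula. We replace it by a sequence that works for all of these formulas at once.

**Lemma 6.1.** There is $c_1=c_1(\tau,\Lambda)>0$ such that every mesh as in (16) admits vectors $v_0,\dots,v_N\in\mathbb R^{\tau+1}$ with $\|v_k\|^2=2/3$ and

$$\langle\mathsf D_kv,v_k\rangle=-c_1/\alpha$$

for every $k\ge\tau$ and every formula $\mathsf D_k$ of order at least three.

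*Proof.* Two translates of the hat function $(1-|t|)_+$ at distance $s\le1$ have $L^2$ inner product $\frac23-s^2+\frac12s^3$. Distinct translates are linearly independent, so their Gram matrix is positive definite. Put

$$P(s)=\tfrac23+\varepsilon s-s^2+\tfrac12s^3,\qquad P_{ij}=P\Big(\frac{|t_i-t_j|}{\tau\Lambda\alpha}\Big).$$

The normalized gaps of the mesh range over the compact set $[1/(\tau\Lambda),1/\tau]$. So for some $\varepsilon=\varepsilon(\tau,\Lambda)>0$, the matrix $(P_{ij})$ is positive definite on every window of $\tau+1$ consecutive indices.

Realize each window as the Gram matrix of vectors in $\mathbb R^{\tau+1}$. Apply an orthogonal map so that its first $\tau$ vectors agree with those already chosen. This gives $\langle v_i,v_j\rangle=P_{ij}$ whenever $|i-j|\le\tau$.

For $k-\tau\le j\le k$, the number $\langle v_j,v_k\rangle$ is the value at $t_j$ of the cubic $t\mapsto P((t_k-t)/(\tau\Lambda\alpha))$. The derivative of this cubic at $t_k$ is $-\varepsilon/(\tau\Lambda\alpha)$, which proves the claim. ∎

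**Theorem 6.2.** There are $c,\alpha_0>0$, depending only on $\tau$ and $\Lambda$, with the following property. Suppose that (16) holds with $\alpha\le\alpha_0$, and that every formula has order at least three. Then there are a $C^\infty$, $\frac12$-strongly convex function on $\mathbb R^{\tau+2}$ with trajectory $u(t)=(e^{-t},0)$, and starting values within $e^{-1/\sqrt\alpha}$ of the exact ones, such that the iterates (15) satisfy

$$\max_k\|x_k-u(t_k)\|\ge c\,\alpha.$$

*Proof.* Write $x=(y,w)\in\mathbb R\times\mathbb R^{\tau+1}$. Let $\bar y_k$ be the iterates for $\frac12y^2$ with exact starting values. If $\max_k|\bar y_k-e^{-t_k}|\ge\alpha/20$, take $F=\frac12\|x\|^2$. Assume from now on that this is not the case.

With $v_k$ from Lemma 6.1, put

$$w_k=A_kv_k,\qquad A_k=\min\big\{\gamma\alpha^{3/2},\ e^{-1/\sqrt\alpha}(1+\eta)^{k-\tau}\big\},\qquad y_k=\bar y_k\pm\gamma'\alpha\,(t_k-\tfrac12)_+.$$

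The starting errors are at most $e^{-1/\sqrt\alpha}$. Choose the sign so that $|y_N-e^{-1}|\ge\gamma'\alpha/2$. For small $\alpha$, the points $y_k$ decrease by at least $\alpha/4$ at each step.

For $k\ge\tau$, let $s_k=-\mathsf D_kw$. By (16), $\alpha s_k=-A_k(\alpha\mathsf D_kv+O(\eta))$. For small $\eta$, Lemma 6.1 gives constants $0<c_2\le C_2$ with

$$\alpha\langle s_k,w_k\rangle\ge c_2\|w_k\|^2,\qquad\alpha\|s_k\|\le C_2\|w_k\|.$$

Put $m=C_2^2/c_2$ and $R'=(m^2-C_2^2)^{1/2}$. Then $\|\alpha s_k-mw_k\|\le R'\|w_k\|$. Fix $R\in(R',m)$ and $\delta=1/2$ in Lemma 5.1.

The force $f_k=-\mathsf D_ky-y_k$ is $O(\gamma'\alpha)$, by (16) and the identity $\sum_i\xi_{k,i}=1$. It vanishes for $t_k\le1/2$, whereas $A_k$ reaches its cap by time $O(\sqrt\alpha)$. So $|f_k|\le\varepsilon_0\|w_k\|/\sqrt\alpha$ when $\gamma'$ is small relative to $\gamma$.

Lemma 5.1 now gives bumps $\psi_k$ with $\nabla\psi_k(y_k,w_k)=(f_k,s_k-mw_k/\alpha)$. They vanish near $w=0$. For small $\gamma$ they are supported in the disjoint slabs $|y-y_k|\le\alpha/10$. The function

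$$F=\tfrac12y^2+\frac m{2\alpha}\|w\|^2+\sum_{k=\tau}^N\psi_k$$

has Hessian at least $\operatorname{diag}(\frac12,\frac{m-R}\alpha I)$ and has the trajectory $u$. The points $x_k=(y_k,w_k)$ satisfy $\nabla F(x_k)=-\mathsf D_kx$, which is (15). ∎

**Discussion.** Theorem 6.2 assumes no stability of the scheme. It covers cyclic combinations of formulas of the form (15), and variable-step, variable-order BDF on quasi-uniform meshes as long as the order stays at least three. It does not cover meshes or weights that adapt to the computed iterates.

## 7 Conclusion

Convexity does not remove Dahlquist's second barrier. Among admissible methods, only the A-stable ones of order two follow every smooth convex trajectory with order above one. BDF3–5 recover their classical order under additional conditions on the step size, the ellipticity ratio or the Hölder exponent, and we have found the threshold for each.

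These are worst-case statements about following the flow, and the examples are tuned to the step sizes. They do not concern convergence to a minimizer. Two cases remain undecided here. One is the endpoint $\kappa=\kappa_*$. The other is the range $\theta<1/3$ for methods that are neither A-stable nor among BDF3–5, where our bounds place the worst-case order between $r_\theta$ and $1$.
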